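# Causal inference when continuous marks are dependent competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prevention trial, a failure often carries a continuous mark that records its cause. The effect of treatment on the potential failure time at a given mark has so far been identified by assuming that the mark is ignorable. We show that if the observed mark is the cause that strikes first, ignorability forces the potential failure times to be constant in the mark. We then identify the effect without ignorability. In a model with a random intercept and a random slope of arbitrary joint distribution, two arms identify it by an explicit formula. Three arms with ordered mark distributions identify the joint law of all potential failure times, even when the scales of mark and time are unknown. For general smooth selection that is common to the arms, we give a sharp error bound that gains one order with each arm. The effect can remain identified when an arbitrarily large fraction of subjects is administratively censored. Finally, when the scales are known, we estimate the effect curve uniformly at the rate $n^{-1/2}$ on intervals where treatment shifts the mark distribution.

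*Keywords:* Controlled direct effect; Envelope theorem; Sieve analysis; Survival data; Unmeasured confounding.

## 1 Introduction

Randomization makes the arms of a trial comparable. It does not make subjects who fail from the same cause comparable, because a treatment that delays one cause leaves people at risk of others. Separating the effect on a cause from this change in who fails from it is the central difficulty of competing risks analysis.

### 1.1 Motivation and contributions

The Antibody Mediated Prevention (AMP) trials assigned participants to placebo or to one of two doses of an antibody (Corey et al., 2021). Each HIV-1 infection was marked by a continuous measure of the resistance of the virus. Let $T(a,v)$ be the potential failure time under treatment $a$ at mark $v\in[0,1]$, and let $V(a)$ be the potential mark. Qu, Lv and Sun (2026) proposed the estimand
$$
\tau(v)=\tau_1(v)-\tau_0(v),\qquad \tau_a(v)=\mathbb E\,T(a,v).
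$$
They assume that $V(a)$ is independent of $T(a,v)$. Then $\tau_a(v)$ equals $m_a(v)=\mathbb E(T\mid V=v,A=a)$, where $T$, $V$ and $A$ are the realized time, mark and treatment. They estimate $m_1-m_0$ at the uniform rate $(n/\log n)^{-2/5}$, assuming that every failure can be observed before censoring.

They also interpret the mark as the cause of failure. In the classical theory of competing risks, this means
$$
T(a):=T\{a,V(a)\}=\min_{0\le v\le 1}T(a,v).\tag{1}
$$
Qu et al. do not impose (1), and their conditions are coherent for marks generated separately from the potential times. Under (1), however, ignorability excludes any dependence of $\tau$ on $v$ (Proposition 1). Without ignorability, $m_1-m_0$ can have the wrong sign (Section 3). We therefore ask:

*Can a trial with two or three arms identify the mark-specific effect when the marks are dependent competing causes of failure?*

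For finitely many causes, such questions usually lead to bounds. We show that a continuum of causes allows point identification. Because the observed mark minimizes the failure time, an envelope identity makes a derivative of the selection bias observable along the quantile curve of the mark in each arm. Our contributions follow from this fact.

First, two arms identify $\tau$ when selection has one factor with a known loading (Theorem 1). The mean functions and the latent distribution are nonparametric. No covariate, copula or exclusion restriction is used.

Second, we determine what additional arms provide. With an unknown loading, two arms give an explicit sharp interval and three arms give point identification (Theorem 2). Without a factor structure, we obtain a sharp error bound for any number of arms (Theorem 3).

Third, we identify $\tau$ from early failures alone (Theorem 4). This matters in trials such as AMP, where more than 95% of participants have no observed failure or mark.

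Fourth, we construct an estimator of the curve $\tau$ that has a Gaussian process limit at the rate $n^{-1/2}$ (Theorem 5).

### 1.2 Related works

Our problem connects three literatures. The first concerns dependent competing risks. Latent failure times are not identified without restrictions (Tsiatis, 1975). Heckman and Honoré (1989), Abbring and van den Berg (2003) and Lee and Lewbel (2013) obtain identification from continuously varying covariates. Shih, Lo and Wilke (2026) identify ratios of effects of continuous covariates under an exclusion restriction. With discrete covariates, Honoré and Lleras-Muney (2006) obtain bounds, Lo and Wilke (2017) obtain signs, and Akhmedov (2026) uses an Archimedean copula with exclusion restrictions. All these papers treat finitely many causes.

The second concerns strain-specific vaccine effects (Gilbert, Self and Ashby, 1998; Sun, Gilbert and McKeague, 2009). Recent causal work includes Perényi and Stensrud (2025) and Li, Deng and Zhang (2026). It addresses other estimands, for discrete causes.

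The third supplies some of our tools. Conditioning on a rank is the control variable method (Imbens and Newey, 2009). Our Condition 2 is a mean version of an assumption of D'Haultfœuille, Hoderlein and Sasaki (2023), who identify a direct effect where two distribution functions cross. The crossing case of Theorem 1 is their idea; our contribution is identification at all other marks. Newey and Stouli (2025) combine a discrete instrument with varying coefficients, but exclude the instrument from the outcome equation. Envelope arguments (Milgrom and Segal, 2002) are used in Roy models with finitely many sectors, for example by Böhm (2020). D'Haultfœuille and Février (2020) and Centorrino, Fève and Florens (2026) recover preferences from several observed contracts or price schedules. Here the schedules $\tau_a$ are themselves the unknowns.

### 1.3 Organization of the article

Section 2 gives the identification results, the estimator and its limit distribution. Section 3 treats hypothesis tests and an example. Section 4 discusses limitations. All proofs are in the Appendix.

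## 2 Main results

### 2.1 Identification

Let the arms be $a=0,\dots,K$, with $K\ge1$. Time may be measured on any fixed increasing scale, such as the logarithm. For a censoring time $C$, put $Y=\min(T,C)$, $\Delta=I(T\le C)$ and $S_a(t)=\mathbb P(C\ge t\mid A=a)$. We observe $n$ independent copies of $O=(Y,\Delta,\Delta V,A)$.

**Condition 1** (Competing causes). For each $a$:

(i) $\mathbb P(A=a)>0$, $A$ is independent of the potential times and marks, and $(T,V)=(T(A),V(A))$.

(ii) The path $v\mapsto T(a,v)$ is continuous, $\mathbb E\sup_v|T(a,v)|<\infty$, and (1) holds.

(iii) $V(a)$ has a density $f_a$ that is positive on $(0,1)$.

(iv) $C$ is independent of $(T,V)$ given $A$.

In Sections 2.1 and 2.2 we assume that $S_a\{T(a)\}>0$ almost surely. The law of $(T(a),V(a))$ is then identified (Huang and Louis, 1998).

**Proposition 1.** *Under Condition 1, suppose that $\mathbb E\{T(a,v)\mid V(a)\}=\tau_a(v)$ almost surely for each $v$. Then, with probability one, $T(a,v)=T(a)$ for all $v$.*

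Some other assumption must take the place of ignorability. Indeed, the paths $T(a)+c_a|v-V(a)|$, with $c_a>0$, reproduce the data and can give $\tau(v)$ any real value.

Let $F_a$ be the distribution function of $V(a)$, let $Q_a=F_a^{-1}$, and let $U_a=F_a\{V(a)\}$ be the rank of the mark.

**Condition 2** (Common selection). There is a function $M$, the same in every arm, such that for almost every $u$ and all $v$,
$$
\mathbb E\{T(a,v)\mid U_a=u\}=\tau_a(v)+M(v,u).
$$

Ignorability makes $M$ zero. Condition 2 allows selection of any strength, and it allows individual treatment effects to vary. We say that selection has *one factor* if
$$
M(v,u)=e(u)-w(u)g(v),\tag{2}
$$
where $e$ and $w$ are unknown functions. The *loading* $g$ is continuous and strictly increasing, with $g(0)=0$ and $g(1)=1$. The main example is the following.

**Condition 2′** (Random coefficients). For all $a$ and $v$,
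$$
T(a,v)=\tau_a(v)+\epsilon-Wg(v),
$$
where $(\epsilon,W)$ has mean zero and an otherwise arbitrary joint law. The minimizer in (1) is almost surely unique.

With only two marks, this is the location model with unrestricted bivariate errors for which Honoré and Lleras-Muney (2006) derive bounds. Lemma 1 in the Appendix shows that Condition 2′ implies Condition 2 and (2), with $w$ strictly increasing.

We compare the arms at equal ranks of the mark. Define
$$
\mu_a=m_a\circ Q_a,\qquad \delta_a=\mu_a-\mu_0,\qquad \delta=\delta_1 .
$$
Under (2), each $\delta_a$ has a left-continuous version by Lemma 1, and we always use that version.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold with (2), and that $g$ is known.*

*(i) If $F_0(v)\ne F_1(v)$, then*
$$
\tau(v)=\int_{F_0(v)}^{F_1(v)}\delta(u)\,d\kappa_v(u),\qquad
\kappa_v(u)=\frac{g\{Q_0(u)\}-g(v)}{g\{Q_0(u)\}-g\{Q_1(u)\}}.\tag{3}
$$
*If $0<v<1$ and $F_0(v)=F_1(v)$, then $\tau(v)=\delta\{F_0(v)\}$. Thus $\tau$ is identified on $[0,1]$.*

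*(ii) If Condition 2′ holds and $F_0\ne F_1$ at every point of $(0,1)$, then the joint law of all the $T(a,v)$ is identified.*

Integrals such as (3) are oriented. The function $\kappa_v$ moves monotonically from 0 at $F_0(v)$ to 1 at $F_1(v)$. Hence $\tau(v)$ is a weighted average of rank-matched contrasts, taken over the ranks that treatment moves across the mark $v$.

The model has testable implications. By Lemma 1, $\delta$ is nondecreasing on intervals where $Q_0>Q_1$ and nonincreasing on intervals where $Q_0<Q_1$. Under Condition 2′, the conditional laws of $T$ at equal ranks must also be translates of one another.

### 2.2 Unknown scales and general selection

Choosing $g$ amounts to choosing a scale for the mark. A third arm makes this choice unnecessary.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold with (2), that $w$ is strictly increasing, and that $g$ is unknown. Let $0<v<1$.*

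*(i) If there are two arms and $F_0<F_1$ on $(0,1)$, the values of $\tau(v)$ compatible with the data form exactly the open interval*
$$
\big(\delta\{F_0(v)+\},\ \delta\{F_1(v)\}\big).
$$

*(ii) Suppose that there are three arms, labelled so that $F_0<F_1<F_2$ on $(0,1)$. There is a unique continuous function $p:(0,1)\to(0,1)$ with $d\delta_1=p\,d\delta_2$. Let $(\xi_k)$ be the Markov chain that moves from $Q_1(u)$ to $Q_2(u)$ with probability $p(u)$, and to $Q_0(u)$ otherwise. Then*
$$
g(v)=\mathbb P(\xi_k\to1\mid \xi_0=v).\tag{4}
$$
*Hence all contrasts $\tau_a-\tau_b$ are identified. Under Condition 2′, so is the joint law of all the $T(a,v)$.*

*(iii) In (ii), suppose that Conditions 1 and 2′ hold for $\Phi\{T(a,v)\}$, where $\Phi$ is an unknown increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$. Suppose also that the conditional distribution function of $\epsilon$ given $W$ is continuous and strictly increasing on $\mathbb R$. Then the joint law of all the $T(a,v)$ is still identified.*

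In part (iii), every function in the model and the joint law of $(\epsilon,W)$ are unknown.

We next drop the factor structure. Write $\dot M=\partial M/\partial u$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold with $K+1$ arms, and that $Q_0(u),\dots,Q_K(u)$ are distinct for almost every $u$. Let $M$ and $\dot M$ be continuous on $[0,1]\times(0,1)$, with $|\partial_v^{K+1}\dot M|\le\Gamma$. Then each $\mu_a$ has a continuously differentiable version; take $m_a=\mu_a\circ F_a$. Let $\Pi(\cdot,u)$ be the polynomial of degree at most $K$ that equals $\mu_a'(u)$ at $Q_a(u)$ for every $a$, and put*
$$
\theta_K(v)=m_1(v)-m_0(v)-\int_{F_0(v)}^{F_1(v)}\Pi(v,u)\,du.
$$
*For $0<v<1$,*
$$
|\tau(v)-\theta_K(v)|\le\frac{\Gamma}{(K+1)!}\left|\int_{F_0(v)}^{F_1(v)}\prod_{a=0}^K|v-Q_a(u)|\,du\right|.\tag{5}
$$
*The bound is sharp. Specifically, if the true $M$ is a polynomial of degree at most $K$ in $v$ and $\partial_v\dot M\le-\Gamma/K!$, then every interior point of the interval given by (5) is compatible with the data.*

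Thus $K+1$ arms remove any smooth selection bias that is polynomial of degree $K$ in the mark. For $K=1$, integration by parts shows that $\theta_1$ is the right side of (3) with $g(v)=v$. If the one-factor model is wrong, the error of (3) is therefore at most
$$
\tfrac18\,\Gamma\,\|Q_1-Q_0\|_\infty^2\,|F_1(v)-F_0(v)|.
$$
This is of third order in the shift of the marks. The error of $m_1(v)-m_0(v)$ is $M\{v,F_1(v)\}-M\{v,F_0(v)\}$, which is in general of first order.

### 2.3 Limited follow-up and estimation

Suppose that follow-up ends at $L$, with $S_a(L)>0$. The data identify
$$
H_a(t,v)=f_a(v)\,\mathbb P(T\le t\mid V=v,A=a)
$$
for $t\le L$. Since censored subjects have no recorded mark, $F_a$ and $m_a$ are no longer directly available. We instead locate a subpopulation of early failures that is the same in every arm.

Fix $c>0$ and two twice continuously differentiable functions $\psi$ and $\omega$ that vanish on $[0,\infty)$ and satisfy:

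- $|\psi|\le1$, with $\psi\ge0$ on $[-c,0]$ and $\psi=-1$ on $(-\infty,-2c]$;
- $\omega>0$ on $(-\infty,0)$, with $\omega=1$ on $(-\infty,-c]$.

Define
$$
\begin{gathered}
\Psi_a(x,v)=\int\psi(t-x)H_a(dt,v),\qquad \Omega_a(x,v)=\int\omega(t-x)H_a(dt,v),\\
\ell_a(v)=\inf\{x:\Psi_a(x,v)<0\},\qquad \rho_a(v)=\Omega_a\{\ell_a(v),v\},\qquad R_a(v)=\int_0^v\rho_a(s)\,ds .
\end{gathered}\tag{6}
$$

**Theorem 4.** *Suppose that Conditions 1 and 2′ hold, and that*
$$
-\infty<\ell_a(v)<L\quad\text{for each }a\text{ and almost every }v.\tag{7}
$$
*Then $\ell_a$ and $R_a$ are determined by the failures up to time $L$. There is a continuous strictly increasing function $\Xi$ such that, for every $a$,*
$$
R_a=\Xi\circ F_a,\qquad \ell_a\circ Q_a-\ell_0\circ Q_0=\delta_a\quad\text{almost everywhere}.
$$
*Consequently, the formulas of Theorem 1(i) and formula (4) remain valid with $(R_a,\ell_a)$ in place of $(F_a,m_a)$.*

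*Requirement (7) holds for all small $c$ if $T$ is bounded below and $\mathbb P(T\le L'\mid V=v,A=a)\ge\eta$ for some $L'<L$, some $\eta>0$, and all $a,v$.*

The fraction $\eta$ may be arbitrarily small, and (7) is a property of the observed law. When $T$ is unbounded below, as it may be on the log scale, (7) restricts the left tail. For example, it fails if $H_a(\cdot,v)$ is exactly exponential on $(-\infty,L]$.

For estimation, take two arms and a known loading. After transforming the mark, $g(v)=v$. We treat two versions together:

- the *early-failure version* uses $\psi$ and $\omega$ as above;
- the *mean version* uses $\psi(s)=s$ and $\omega=1$ in (6), so that $\ell_a=m_a$ and $R_a=F_a$.

Partition $[0,1]$ into cells of length $h$, and let $B(v)$ be the cell containing $v$. Let $n_a$ be the size of arm $a$, and let $\widehat S_a$ estimate $S_a$. For $t\le L$, put
$$
\widehat H_a(t,v)=\frac1{n_ah}\sum_{i:A_i=a}\frac{\Delta_i\,I\{Y_i\le t,\ V_i\in B(v)\}}{\widehat S_a(Y_i)} .
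$$
Define $\widehat\Psi_a$ and $\widehat\Omega_a$ as in (6), integrating over $t\le L$. Let $\widehat\ell_a(v)$ be the last zero of $\widehat\Psi_a(\cdot,v)$ before this function first reaches $-n_a^{-1/4}$. In the mean version, this is the weighted mean failure time in the cell.

Define $\widehat\rho_a$ and $\widehat R_a$ as in (6), and put $\widehat q_a=\widehat R_a^{-1}$. Our estimator is
$$
\widehat\tau(v)=\int_{\widehat R_0(v)}^{\widehat R_1(v)}\big(\widehat\ell_1\circ\widehat q_1-\widehat\ell_0\circ\widehat q_0\big)\,d\widehat\kappa_v,\qquad
\widehat\kappa_v=\frac{\widehat q_0-v}{\widehat q_0-\widehat q_1}.\tag{8}
$$
Any estimator that is undefined is set to zero.

### 2.4 Asymptotic properties

Put $d_a(v)=-\partial_x\Psi_a\{\ell_a(v),v\}$.

**Condition 3** (Regularity).

(i) In the mean version, $T$ lies in a bounded interval $[L_0,L]$. In the early-failure version, $\sup_v\ell_a(v)<L$.

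(ii) $H_a(t,v)$ is Lipschitz in $v\in[0,1]$, uniformly in $t\le L$. The function $\ell_a$ is continuously differentiable on $[0,1]$, and $\rho_a$ and $d_a$ are bounded below by a positive constant.

(iii) $S_a(L)>0$ and, uniformly in $t\le L$,
$$
\widehat S_a(t)-S_a(t)=n_a^{-1}\sum_{i:A_i=a}\zeta_{a,t}(O_i)+o_p(n^{-1/2}),
$$
where the $\zeta_{a,t}$ form a bounded, centered, jointly measurable Donsker class.

(iv) $nh^4\to0$ and $nh^2/\log^2n\to\infty$.

The Kaplan–Meier estimator satisfies (iii) when $\mathbb P(Y\ge L\mid A=a)>0$ (van der Vaart and Wellner, 1996, Section 3.9). This is the usual situation for the early-failure version. In either version, (iii) holds for the empirical survival function if all censoring times are recorded. Part (iv) allows $h\asymp n^{-1/3}$.

Define
$$
\alpha_a(t,v)=\frac{\psi\{t-\ell_a(v)\}}{d_a(v)},\qquad
\beta_a(t,v)=\omega\{t-\ell_a(v)\}+\partial_x\Omega_a\{\ell_a(v),v\}\,\alpha_a(t,v).
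$$
For $\gamma=\alpha_a$ or $\beta_a$, let
$$
\vartheta_{ai}^{\gamma}(s)=\frac{\Delta_iI(Y_i\le L,V_i\le s)\gamma(Y_i,V_i)}{S_a(Y_i)}
-\int_0^s\!\!\int_{t\le L}\gamma(t,v)\Big\{1+\frac{\zeta_{a,t}(O_i)}{S_a(t)}\Big\}H_a(dt,v)\,dv .
$$

**Theorem 5.** *Suppose that Conditions 1 and 3 hold. Put $x_a(s)=\int_0^s(\widehat\ell_a-\ell_a)$ and $y_a=\widehat R_a-R_a$.*

*(i) Uniformly in $s\in[0,1]$,*
$$
\big(x_a(s),y_a(s)\big)=n_a^{-1}\sum_{i:A_i=a}\big(\vartheta_{ai}^{\alpha_a}(s),\vartheta_{ai}^{\beta_a}(s)\big)+o_p(n^{-1/2}).
$$
*The process $\sqrt n\,(x_0,y_0,x_1,y_1)$ converges weakly to a centered Gaussian element $\mathbb G$ of $C[0,1]^4$.*

*(ii) Let $g(v)=v$. Assume Condition 2 with (2) in the mean version, or Condition 2′ in the early-failure version. If $F_0\ne F_1$ at every point of $\mathcal I=[b_L,b_U]$, then*
$$
\sqrt n\,(\widehat\tau-\tau)\rightsquigarrow\mathcal D\mathbb G\quad\text{in }\ell^\infty(\mathcal I),
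$$
*where $\mathcal D$ is the bounded linear map (A.7). In particular, $\sup_{\mathcal I}|\widehat\tau-\tau|=O_p(n^{-1/2})$.*

The parametric rate does not conflict with lower bounds for nonparametric regression. Formula (3) averages the regression functions over a window of fixed length, and such averages can be estimated at this rate (Newey, 1994). Here the window is supplied by the effect of treatment on the marks.

Simultaneous confidence bands follow by subsampling (Politis, Romano and Wolf, 1999). Let $\widehat\tau_m$ be computed from a subsample of size $m$, where $m\to\infty$ and $m/n\to0$. The subsampling distribution of $\sqrt m\sup_{\mathcal I}|\widehat\tau_m-\widehat\tau|$ then estimates that of $\sup_{\mathcal I}|\mathcal D\mathbb G|$ consistently at its continuity points.

## 3 Testing for causal effects

Qu et al. (2026) test $H_0^G$, that $\tau$ vanishes on $\mathcal I=[b_L,b_U]$, and $H_0^C$, that $\tau$ is constant there. In the random coefficient model, both hypotheses can be tested with two arms and without knowing $g$.

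**Proposition 2.** *Suppose that Conditions 1 and 2′ hold and that $b_L<b_U$. Take $(R_a,\ell_a)$ from either version, assuming (7) in the early-failure version. Then $H_0^C$ holds if and only if $R_0=R_1$ on $\mathcal I$. The hypothesis $H_0^G$ holds if and only if, in addition, $\ell_0=\ell_1$ almost everywhere on $\mathcal I$.*

This gives a causal meaning to the comparison of mark distributions used in sieve analysis. It suggests the statistics
$$
\mathcal C=\sqrt n\sup_{\mathcal I}|\widehat R_1-\widehat R_0|,\qquad
\mathcal Z=\mathcal C+\sqrt n\sup_{v\in\mathcal I}\Big|\int_{b_L}^v(\widehat\ell_1-\widehat\ell_0)\Big|
$$
for $H_0^C$ and $H_0^G$, respectively. Under Condition 3, Theorem 5(i) shows that each converges to a seminorm of $\mathbb G$ under its null hypothesis and diverges under every fixed alternative. Critical values can be obtained by subsampling the centered processes.

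An example shows how much selection can matter. Let $W$ and $\epsilon'$ be independent and uniform on $[-6,6]$ and $[-1,1]$, respectively. Put $T(a,v)=\tau_a(v)+W(1-v)+\epsilon'$, where
$$
\tau_0(v)=10-6v+6v^2,\qquad \tau_1(v)=11-6v+3v^2+2v^3 .
$$
The observed mark solves $\tau_a'(v)=W$. Hence $F_0(v)=v$, $F_1(v)=(v+v^2)/2$ and $m_a(v)=\tau_a(v)+(1-v)\tau_a'(v)$. It follows that
$$
\tau(v)=(1-v)^2(1+2v),\qquad m_1(v)-m_0(v)=(1-v)^2(1-4v).
$$
Treatment delays failure for every subject at every mark below 1. Yet the comparison at equal marks indicates harm throughout $(1/4,1)$.

At $v=1/2$, that comparison equals $-1/4$, whereas (3) returns the true effect $1/2$. If $g$ is treated as unknown, Theorem 2(i), with the arms interchanged, gives approximately $(0.41,0.59)$.

## 4 Conclusion

With a continuous mark, the rule that the earliest cause is observed carries enough information to correct the selection that it creates, provided that selection is common to the arms and has one factor. The correction needs only two or three randomized arms. With a known loading, it leads to inference at the parametric rate.

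Several limitations remain. Randomization does not imply Condition 2, and Condition 1 excludes exposure models with discontinuous latent paths. Theorem 5(ii) does not cover marks at which $F_0$ and $F_1$ cross, or estimation of the loading from (4). We have not studied finite-sample performance, which will matter in trials with few infections.

## Appendix

Compute $N_a(v,u)=\mathbb E\{T(a,v)\mid U_a=u\}$ from a regular conditional distribution of the path. By dominated convergence, $\tau_a$ is continuous, and so is $N_a(\cdot,u)$ for almost every $u$. Given $U_a=u$, the path is minimized at $Q_a(u)$. Therefore, for almost every $u$,
$$
\mu_a(u)=N_a\{Q_a(u),u\}=\min_vN_a(v,u).\tag{A.1}
$$

*Proof of Proposition 1.* For almost every $u$, the functions $N_a(\cdot,u)$ and $\tau_a$ agree at all rational points, and hence everywhere. By (A.1), $\tau_a$ attains its minimum on a dense set. It is therefore constant, and $\mu_a$ equals this constant almost everywhere. The nonnegative variable $T(a,v)-T(a)$ then has mean zero for each $v$. Continuity of the paths gives the claim. ∎

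Write $G_a=g\circ Q_a$ and $\phi_a=\tau_a\circ Q_a-wG_a$. Differentials below denote Lebesgue–Stieltjes measures on compact subintervals of $(0,1)$.

**Lemma 1.** *Assume Condition 1.*

*(i) Condition 2′ implies Condition 2 and (2), with $w$ strictly increasing. There is a uniform variable $U$ such that, almost surely, $U_a=U$, $W=w(U)$ and $T(a)=\epsilon+\phi_a(U)$ for all $a$.*

*(ii) Under Condition 2 and (2), $w$ has a nondecreasing left-continuous version. For this version, $\delta_a=\phi_a-\phi_0$ and*
$$
d\tau_a=w(F_a)\,dg,\qquad d\phi_a=-G_a\,dw,\qquad d\delta_a=(G_0-G_a)\,dw.\tag{A.2}
$$

*Proof.* If $v$ minimizes $\tau_a-xg$ and $v'$ minimizes $\tau_a-x'g$, then
$$
x\{g(v')-g(v)\}\le\tau_a(v')-\tau_a(v)\le x'\{g(v')-g(v)\}.\tag{A.3}
$$

(i) By (A.3) and uniqueness, $V(a)$ is almost surely a nondecreasing function of $W$. Since $V(a)$ has no atoms, neither has $W$. Thus $W=w(U)$, where $U$ is uniform and the quantile function $w$ is strictly increasing. As a nondecreasing function of $U$, the variable $V(a)$ must equal $Q_a(U)$. Take $e(u)=\mathbb E(\epsilon\mid U=u)$.

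(ii) By (A.1), $Q_a(u)$ minimizes $\tau_a-w(u)g$ for $u$ in a set of full measure. By (A.3), $w$ is nondecreasing on that set. Take its left-continuous version. By continuity of $Q_a$, $\tau_a$ and $g$, the minimizing property then holds for every $u\in(0,1)$.

Sum (A.3) over a partition of $[u,u']$. The upper and lower sums differ by at most $w(u')-w(u)$ times the largest increment of $G_a$. Refining the partition gives $d(\tau_a\circ Q_a)=w\,dG_a$, which is the first identity. The product rule gives the second, since $G_a$ is continuous. Finally, $\mu_a=e+\phi_a$ almost everywhere, which gives the statements about $\delta_a$. ∎

*Proof of Theorem 1.* (i) Put $u_a=F_a(v)$. If $u_0=u_1$, then $\phi_1(u_0)-\phi_0(u_0)=\tau(v)$ by definition.

Otherwise, by symmetry, let $u_0<u_1$. On $[u_0,u_1]$ we have $Q_1\le v\le Q_0$, and the two equalities never hold together. Hence $\kappa_v$ is continuous there. It increases from 0 to 1, because $G_0-g(v)$ increases and $g(v)-G_1$ decreases.

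Define
$$
J(u)=\phi_0(u)+w(u)g(v)+\kappa_v(u)\delta(u).
$$
Then $J(u_0)=\tau_0(v)$ and $J(u_1)=\tau_1(v)$. By (A.2),
$$
dJ=\{-G_0+g(v)+\kappa_v(G_0-G_1)\}\,dw+\delta\,d\kappa_v=\delta\,d\kappa_v .
$$
Integrating over $[u_0,u_1)$ proves (3). Continuity determines $\tau(0)$ and $\tau(1)$.

(ii) By (A.2), $dw=d\delta/(G_0-G_1)$, so $w$ is identified up to an additive constant. Lemma 1 also gives
$$
T(a,v)=T(0)+\delta_a(U)+\int_{Q_a(U)}^v\big[w\{F_a(s)\}-w(U)\big]\,dg(s),\qquad U=F_0\{V(0)\}.
$$
The constant cancels. Thus the whole family is an identified function of $(T(0),V(0))$, whose law is identified. ∎

*Proof of Theorem 2.* (i) By (A.2), $\delta$ is strictly increasing. Since $d\kappa_v$ is an atomless probability measure on $(u_0,u_1)$, formula (3) places $\tau(v)$ in the stated interval.

For the converse, fix $r>0$. Let $\tilde g$ be proportional to $g+(r-1)\{g-g(v)\}^+$, with $\tilde g(1)=1$, and put $\tilde G_a=\tilde g\circ Q_a$. Define $\tilde w$ by
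$$
d\tilde w=\frac{G_0-G_1}{\tilde G_0-\tilde G_1}\,dw,\qquad\int_0^1\tilde w=0 .
$$
The ratio lies between two positive constants. Hence $\tilde w$ is strictly increasing, and $|\tilde w|$ is bounded by a multiple of $1+|w|$. The function $w=M(0,\cdot)-M(1,\cdot)$ is integrable. Also $\int|w(F_a)|\,dg<\infty$, by (A.2), monotonicity of $w$ and boundedness of $\tau_a$. Both properties pass to $\tilde w$ and $\tilde g$.

Set
$$
\tilde T(a,s)=T(a)+\int_{V(a)}^s\big[\tilde w\{F_a(z)\}-\tilde w(U_a)\big]\,d\tilde g(z).
$$
These paths satisfy Condition 1 and have the unique minimum $T(a)$ at $V(a)$. They therefore reproduce the data.

Let $d\tilde\tau_a=\tilde w(F_a)\,d\tilde g$ and $\tilde\phi_a=\tilde\tau_a\circ Q_a-\tilde w\tilde G_a$. Then
$$
\mathbb E\{\tilde T(a,s)\mid U_a=u\}=\tilde\tau_a(s)+\{\mu_a(u)-\tilde\phi_a(u)\}-\tilde w(u)\tilde g(s).
$$
Since $d(\tilde\phi_1-\tilde\phi_0)=d\delta$, the constants in $\tilde\tau_0$ and $\tilde\tau_1$ can be chosen so that the term in braces is common to the arms and has mean zero. The new model thus satisfies Condition 2 and (2).

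Its effect at $v$ is $\int\delta\,d\tilde\kappa_v$, where $\tilde\kappa_v=r\kappa_v/(r\kappa_v+1-\kappa_v)$. This effect is continuous in $r$. It tends to $\delta(u_0+)$ as $r\to\infty$ and to $\delta(u_1)$ as $r\to0$. Every point of the interval is therefore attained.

(ii) By (A.2), $d\delta_1=p\,d\delta_2$ with $p=(G_0-G_1)/(G_0-G_2)\in(0,1)$. The measure $d\delta_2$ charges every open interval, so this is the only continuous choice.

The identity $G_1=(1-p)G_0+pG_2$ says that $g(\xi_k)$ is a bounded martingale. Hence $\xi_k$ converges almost surely. Both possible step lengths are continuous and positive on $(0,1)$, so the limit is 0 or 1. Taking expectations gives (4). Now apply Theorem 1.

(iii) We use a functional equation of the kind familiar from transformation models (Ridder, 1990). Let $\tilde\Phi$ be the scale of another compatible model, and put $\chi=\tilde\Phi\circ\Phi^{-1}$. Let $\delta$ and $\tilde\delta$ be the rank-matched contrasts on the two scales.

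Let $Z$ have the law of $\Phi\{T(0)\}$ given $U_0=u$. By Lemma 1(i), for almost every $u$, both $\chi\{Z+\delta(u)\}$ and $\chi(Z)+\tilde\delta(u)$ have the law of $\tilde\Phi\{T(1)\}$ given $U_1=u$. Comparing quantiles gives
$$
\chi\{z+\delta(u)\}=\chi(z)+\tilde\delta(u)\quad\text{for all }z\in\mathbb R.
$$
The numbers $d$ for which $\chi(z+d)-\chi(z)$ is constant in $z$ form a closed subgroup of $\mathbb R$. This subgroup is uncountable because $\delta$ is strictly increasing, so it is $\mathbb R$. Thus $\chi-\chi(0)$ is continuous and additive, and $\chi$ is affine. Both models then satisfy Condition 2′ on the same scale, and (ii) applies. ∎

*Proof of Theorem 3.* Take $\mu_a(u)=\min_s\{\tau_a(s)+M(s,u)\}$. By (A.1) and continuity, $Q_a(u)$ is a minimizer for every $u\in(0,1)$. Therefore
$$
M\{Q_a(u'),u'\}-M\{Q_a(u'),u\}\le\mu_a(u')-\mu_a(u)\le M\{Q_a(u),u'\}-M\{Q_a(u),u\}.
$$
Continuity of $\dot M$ and $Q_a$ gives $\mu_a'(u)=\dot M\{Q_a(u),u\}$. Thus $\Pi(\cdot,u)$ interpolates $\dot M(\cdot,u)$ at the points $Q_a(u)$. Since $m_a(v)=\tau_a(v)+M\{v,F_a(v)\}$,
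$$
\tau(v)=m_1(v)-m_0(v)-\int_{F_0(v)}^{F_1(v)}\dot M(v,u)\,du .
$$
The remainder formula for Lagrange interpolation now gives (5).

For sharpness, let $\lambda$ be continuous on $[0,1]$ with $|\lambda|\le\Gamma/(K+1)!$. Put
$$
E(s,u)=\int_0^u\lambda(z)\prod_{b=0}^K\{s-Q_b(z)\}\,dz,\qquad \tilde M=M+E,\qquad\tilde\tau_a(s)=\tau_a(s)-E\{s,F_a(s)\}.
$$
Then $|\partial_s^{K+1}\partial_u\tilde M|\le\Gamma$. The derivative of the product in $s$ has absolute value at most $K+1$, so $\partial_s\partial_u\tilde M\le0$.

Let $D_a(s,u)=\tilde\tau_a(s)+\tilde M(s,u)-\mu_a(u)$. For $0<s<1$, it vanishes at $u=F_a(s)$, and
$$
\partial_uD_a(s,u)=(\partial_u\tilde M)(s,u)-(\partial_u\tilde M)\{Q_a(u),u\}.
$$
This derivative is nonpositive for $u<F_a(s)$ and nonnegative for $u>F_a(s)$. Hence $D_a\ge0$.

The paths $\tilde T(a,s)=T(a)+D_a(s,U_a)$ therefore satisfy Condition 1 and reproduce the data. Their conditional means are $\tilde\tau_a+\tilde M$. Moving $\int_0^1\tilde M(s,u)\,du$ from $\tilde M$ into every $\tilde\tau_a$ gives Condition 2, and changes neither the contrasts nor $\partial_u\tilde M$. The new effect at $v$ is
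$$
\tau(v)-\int_{F_0(v)}^{F_1(v)}\lambda(u)\prod_{b=0}^K\{v-Q_b(u)\}\,du .
$$
Here $\tau(v)=\theta_K(v)$, because $M$ is polynomial. Varying $\lambda$ gives every interior point of the interval. ∎

*Proof of Theorem 4.* For $x\le L$, the functions $\Psi_a(x,v)$ and $\Omega_a(x,v)$ involve only $t\le L$. This proves the first assertion.

Let $\ell^*(u)=\inf\{x:\mathbb E[\psi(\epsilon-x)\mid U=u]<0\}$. Since $T(a)=\epsilon+\phi_a(U)$, we have $\ell_a\circ Q_a=\ell^*+\phi_a$ almost everywhere. This gives the identity for $\delta_a$. It also shows that
$$
T(a)-\ell_a\{V(a)\}=\epsilon-\ell^*(U)
$$
does not depend on $a$. Hence $R_a=\Xi\circ F_a$, where
$$
\Xi(u)=\mathbb E\big[\omega\{\epsilon-\ell^*(U)\}I(U\le u)\big].
$$

If $\ell_a(v)$ is finite, then $\Psi_a(x,v)<0$ for some $x<\ell_a(v)+c$. This forces $H_a(\cdot,v)$ to have mass below $x-c$, so $\rho_a(v)>0$. Thus $\Xi$ is strictly increasing, and it is clearly continuous. The formulas of Theorem 1(i) and the chain in (4) are unchanged by the substitution $u\mapsto\Xi(u)$.

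For the last assertion, $T\ge t_0$ implies $\ell_a\ge t_0+c$. Also,
$$
\psi(t-x)\le I(t\le x)-2I(t\le x-2c).
$$
If $\ell_a(v)\ge L$, it follows that $H_a(x,v)\ge2H_a(x-2c,v)$ for all $x<L$. Iteration gives $1\ge2^k\eta$ whenever $L'+2kc<L$. This is impossible for small $c$. ∎

*Proof of Theorem 5.* Put $r_n=h+\{\log n/(nh)\}^{1/2}$. Condition 3(iv) gives $r_n^2=o(n^{-1/2})$. All remainders below are uniform in their arguments, and all time integrals are over $t\le L$. In Steps 1 and 2 we condition on the assignments, work in one arm and omit $a$.

**Step 1: expansion within cells.** We first show that
$$
\sup_{t\le L,\,v}|\widehat H(t,v)-H(t,v)|=O_p(r_n).\tag{A.4}
$$
With $S$ in place of $\widehat S$, the estimator is an average of independent terms with bound and variance $O(1/h)$. Its mean is the cell average of $H$, which differs from $H$ by $O(h)$. In each cell, monotonicity in $t$ provides $O(n)$ brackets of mean width $O(1/n)$. Bernstein's inequality and a union bound over the $O(n/h)$ brackets give (A.4) for this estimator. Restoring $\widehat S$ multiplies each weight by $1+O_p(n^{-1/2})$, so (A.4) follows.

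Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation in $t$. It is taken on $[L_0,L]$ in the mean version and on $(-\infty,L]$ otherwise. Restrict $x$ to $[L_0-1,L+1]$ in the mean version and to $(-\infty,L]$ otherwise. The translates of $\psi,\psi',\omega,\omega'$ by such $x$ have bounded norms. By (A.4) and integration by parts, $\widehat\Psi$, $\widehat\Omega$ and their first derivatives in $x$ have error $O_p(r_n)$. Their second derivatives are $O_p(1)$.

We have $\Psi(x,v)\ge0$ for $x\le\ell(v)$, with equality at $\ell(v)$. By Condition 3, there are constants $c_0,c_1>0$ such that $\partial_x\Psi\le-c_0$ on $[\ell(v)-c_1,\ell(v)+c_1]$, and this interval lies in the range of $x$ just specified. Since $r_n=o(n^{-1/4})$, the following hold for all $v$ with probability tending to one:

- $\widehat\Psi$ stays above the threshold in the definition of $\widehat\ell$ for $x\le\ell(v)$;
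- on the interval above, $\widehat\Psi$ decreases strictly from a positive value to a value below the threshold.

Hence $\widehat\ell(v)$ is the unique zero in this interval, and $\widehat\ell-\ell=O_p(r_n)$. Taylor expansion of $\widehat\Psi$ and $\widehat\Omega$ gives
$$
\begin{aligned}
\widehat\ell(v)-\ell(v)&=\int\alpha(t,v)(\widehat H-H)(dt,v)+O_p(r_n^2),\\
\widehat\rho(v)-\rho(v)&=\int\beta(t,v)(\widehat H-H)(dt,v)+O_p(r_n^2).
\end{aligned}\tag{A.5}
$$
In particular, $\widehat\rho-\rho=O_p(r_n)$. Condition 3(ii) also implies that $\rho$, $d$ and $\partial_x\Omega\{\ell(v),v\}$ are Lipschitz in $v$. Therefore $v\mapsto\gamma(\cdot,v)$ is bounded and Lipschitz in $\|\cdot\|_{BV}$ for $\gamma=\alpha,\beta$.

**Step 2: integration over the mark.** Let $P$ be the law of $(T,V)$ restricted to $T\le L$. Let $\widehat P$ be its empirical version with weights $\Delta_i/\widehat S(Y_i)$. Put
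$$
\nu_n(s)=(\widehat P-P)\{\gamma\,I(V\le s)\}.
$$
Expand $1/\widehat S=1/S-(\widehat S-S)/S^2+O_p(n^{-1})$. By Condition 3(iii), $\sqrt n(\widehat S-S)$ is asymptotically tight in the supremum norm. With arbitrarily high limiting probability, it is therefore arbitrarily close to one of finitely many fixed bounded measurable functions.

For each such function, the Glivenko–Cantelli theorem applies uniformly in $s$. Hence the empirical average in the term containing $\widehat S-S$ can be replaced by its population integral, at a cost of $o_p(n^{-1/2})$. Inserting the expansion of $\widehat S$ shows that $\nu_n(s)$ is the average of the $\vartheta_i^\gamma(s)$, up to $o_p(n^{-1/2})$.

The first term of $\vartheta_i^\gamma(s)$ is a bounded function times the indicator of an interval. The second is uniformly Lipschitz in $s$. These functions thus form a Donsker class and are continuous in mean square. Consequently $\sqrt n\,\nu_n$ converges to a continuous Gaussian process, jointly for $\gamma=\alpha,\beta$.

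It remains to show that
$$
\int_0^s\!\!\int\gamma(t,v)(\widehat H-H)(dt,v)\,dv=\nu_n(s)+o_p(n^{-1/2}).\tag{A.6}
$$
Let $\bar\gamma(t,v)$ be the average of $\gamma(t,\cdot)$ over $B(v)$. When $s$ is a cell endpoint, the left side minus $\nu_n(s)$ equals $\widehat P\{(\bar\gamma-\gamma)I(V\le s)\}$. Here $\|\bar\gamma-\gamma\|_{BV}=O(h)$, so replacing $\widehat S$ by $S$ costs $O_p(hn^{-1/2})$. By Hoeffding's inequality and a union bound over endpoints, the centered part is $O_p\{h(\log n/n)^{1/2}\}$.

Let $v_-$ be the left endpoint of $B(v)$. Since $\bar\gamma-\gamma$ integrates to zero over each cell, the mean equals
$$
\int_0^s\!\!\int(\bar\gamma-\gamma)(t,v)\{H(dt,v)-H(dt,v_-)\}\,dv=O(h^2).
$$
This proves (A.6) at the endpoints. Within a cell, its left side varies by $O_p(hr_n)$, and $\nu_n$ varies by $o_p(n^{-1/2})$ by asymptotic equicontinuity. Thus (A.6) holds for all $s$. Together with (A.5), independence of the arms and $n_a/n\to\mathbb P(A=a)$, it proves (i).

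**Step 3: expansion of the estimator.** In this step, write
$$
q_a=R_a^{-1},\quad u_a=R_a(v),\quad \delta=\ell_1\circ q_1-\ell_0\circ q_0,\quad \kappa=\frac{q_0-v}{q_0-q_1},
$$
with hats for their estimators. By Theorems 1 and 4, $\tau(v)=\int_{u_0}^{u_1}\delta\,d\kappa$.

As $v$ ranges over $\mathcal I$, the closed intervals between $u_0$ and $u_1$ fill a compact subset of $(0,R_0(1))$. As in the proof of Theorem 1, $q_0-q_1$ does not vanish there. We work on a compact neighborhood of this set on which $|q_0-q_1|$ is bounded below. On this neighborhood, $\delta$ is continuously differentiable and $\kappa'$ is Lipschitz, uniformly in $v$.

From $\int_{q_a}^{\widehat q_a}\widehat\rho_a=-y_a(q_a)$ and Step 1,
$$
\widehat q_a-q_a=-\frac{y_a(q_a)}{\rho_a(q_a)}+o_p(n^{-1/2}).
$$
Also $\widehat u_a-u_a=O_p(n^{-1/2})$. The differences $\widehat q_a'-q_a'$, $\widehat\kappa'-\kappa'$ and $\widehat\delta-\delta$ are $O_p(r_n)$, with derivatives taken almost everywhere. Writing $k_0=1-\kappa$ and $k_1=\kappa$, Taylor expansion gives
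$$
\widehat\kappa-\kappa=\sum_{a=0}^1\frac{k_a\,(\widehat q_a-q_a)}{q_0-q_1}+O_p(n^{-1}).
$$

Split $\widehat\tau(v)-\tau(v)=I+II$, where
$$
I=\int_{\widehat u_0}^{\widehat u_1}\delta\,d\widehat\kappa-\int_{u_0}^{u_1}\delta\,d\kappa,\qquad
II=\int_{\widehat u_0}^{\widehat u_1}(\widehat\delta-\delta)\,d\widehat\kappa .
$$
Integration by parts gives
$$
I=-\int_{u_0}^{u_1}(\widehat\kappa-\kappa)\delta'\,du+\int_{u_1}^{\widehat u_1}(1-\widehat\kappa)\delta'\,du-\int_{\widehat u_0}^{u_0}\widehat\kappa\,\delta'\,du .
$$
The last two terms are $O_p(n^{-1})$, because $\widehat\kappa(\widehat u_a)=a$ and $\widehat\kappa'=O_p(1)$.

In $II$, replacing $\widehat\kappa'$ by $\kappa'$ and $\widehat u_a$ by $u_a$ costs $O_p(r_n^2)$. Moreover,
$$
\widehat\ell_a(\widehat q_a)-\ell_a(q_a)=(\widehat\ell_a-\ell_a)(\widehat q_a)+\ell_a'(q_a)(\widehat q_a-q_a)+o_p(n^{-1/2}).
$$
The substitution $u=\widehat R_a(s)$ and the rates from Step 1 give
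$$
\int_{u_0}^{u_1}(\widehat\ell_a-\ell_a)(\widehat q_a)\,\kappa'\,du=\int_{q_a(u_0)}^{q_a(u_1)}\kappa'\{R_a(s)\}\rho_a(s)\,dx_a(s)+O_p(r_n^2).
$$

Collecting terms, $\widehat\tau-\tau=\mathcal D(x_0,y_0,x_1,y_1)+o_p(n^{-1/2})$, where the value of $\mathcal D(x_0,y_0,x_1,y_1)$ at $v$ is
$$
\sum_{a=0}^1(2a-1)\int_{q_a(u_0)}^{q_a(u_1)}\kappa'(R_a)\rho_a\,dx_a
-\sum_{a=0}^1\int_{u_0}^{u_1}\Big\{(2a-1)\ell_a'(q_a)\kappa'-\frac{k_a\delta'}{q_0-q_1}\Big\}\frac{y_a(q_a)}{\rho_a(q_a)}\,du.\tag{A.7}
$$
The weights $\kappa'(R_a)\rho_a$ are uniformly bounded and Lipschitz. Integration by parts therefore extends $\mathcal D$ to a bounded linear map from $C[0,1]^4$ to $\ell^\infty(\mathcal I)$. Part (ii) follows from (i) and the continuous mapping theorem. ∎

*Proof of Proposition 2.* By (A.2), $d\tau=\{w(F_1)-w(F_0)\}\,dg$. The functions $w$ and $g$ are strictly increasing, and $F_1-F_0$ is continuous. Hence $\tau$ is constant on $\mathcal I$ exactly when $F_0=F_1$ there. This is equivalent to $R_0=R_1$, by definition in the mean version and by Theorem 4 otherwise. In that case, Theorems 1 and 4 give $\tau=\delta\circ F_0=\ell_1-\ell_0$ almost everywhere on $\mathcal I$. ∎
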